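\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\tO}{\widetilde{\mathrm{O}}}
\newcommand{\Pro}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\mathrm{bl}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\title{Nonlinear Natural Diffusion: Stateless Load Balancing\\ in Nearly the Transport Time of a Round Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how fast $K$ discrete loads can be balanced over $N$ vertices by a \emph{natural} diffusion algorithm, in which a vertex sees only its current number of loads, remembers nothing, and sends no more than it has. The known algorithms of this kind imitate a Markov chain and run for its mixing time. We show that a nonlinear rule can be quadratically faster, up to polylogarithmic factors.

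For any irreducible doubly stochastic round matrix $P$, let $\tau$ be its \emph{transport time} and $p$ its smallest positive off-diagonal entry. We give a natural diffusion algorithm which reaches discrepancy $\tO(1/\sqrt p)$ in $\tO(\tau)$ steps with high probability. For large enough $K$, every algorithm routing loads according to $P$ needs $\Omega(\tau)$ steps, even a centralized one. Here $\tO$ hides powers of $\log(KN\tau)$, and the vertices know an upper bound on this logarithm. The result extends to any constant number of commuting matrices. On a consistently oriented torus of side $n$ and fixed dimension, a deterministic version reaches constant discrepancy in $\tO(n)$ steps. By contrast, linear diffusion on the ring needs $\Omega(n^2)$ steps for every doubly stochastic round matrix.
\end{abstract}

\section{Introduction}
Suppose that $K$ indivisible loads lie on the vertices of a connected graph $G=(V,E)$ with $N=|V|\ge2$. We write $X(t)\in\mathbb Z_{\ge0}^V$ for their configuration at time $t$, as a row vector. In each synchronous step a load may cross one edge, and the aim is to reduce the \emph{discrepancy}
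\[
\Disc(X)=\max_{v,w\in V}|X_v-X_w|.
\]
Shiraga~\cite{Shi18} asked what can be achieved by the simplest algorithms, which he called \emph{natural} diffusion algorithms. In such an algorithm a vertex counts its own loads and distributes them among its neighbors and itself by a fixed, possibly randomized, rule. It does not see the loads of its neighbors, keeps no information from earlier steps (not even a round counter), and never creates negative loads. His paper concerns the discrepancy that these algorithms can reach. The present paper concerns the time that they need.

\subsection{Previous works}
\noindent\textbf{Continuous loads: }
With divisible loads, diffusion is the linear iteration $X(t+1)=X(t)P$ for a doubly stochastic \emph{round matrix} $P$. For the usual symmetric and lazy $P$ with second eigenvalue $\lambda_2$, it balances in $\Order(\log(KN)/(1-\lambda_2))$ steps~\cite{RSW98}. On a torus of side $n$ and fixed dimension, $1/(1-\lambda_2)$ has order $n^2$, although the diameter has order $n$. On the ring no other choice of $P$ helps: Gerencs\'er~\cite{Ger11} proved that every doubly stochastic matrix on the $n$-cycle has mixing time $\Omega(n^2)$.

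\noindent\textbf{Discrete loads: }
Natural algorithms have been obtained by rounding the flows of the linear iteration. On $d$-regular graphs, Rabani et al.~\cite{RSW98} bounded the resulting discrepancy by $\Order(d\log N/(1-\lambda_2))$, and randomized roundings were analyzed in~\cite{BCFFS15,SS12}. Berenbrink et al.~\cite{BKKMU15} reached $\Order(d)$ deterministically. Shiraga~\cite{Shi18} reached $\Order(\sqrt{d\log N})$ with high probability, and more generally $\Order(\sqrt{(\log N)/p})$ for a symmetric lazy $P$ with smallest positive entry $p$. All these results use at least the running time of continuous diffusion.

\subsection{Related works}
\noindent\textbf{Faster algorithms with a state: }
Second-order diffusion~\cite{MGS98,ABEK15} replaces $1-\lambda_2$ by its square root, but it stores the previous flows and can create negative loads. Lifted Markov chains~\cite{DHN00,CLP99,JSS10} keep several registers at each vertex. Generalized dimension exchange~\cite{XL95} is fast on tori, but follows a periodic schedule.

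\noindent\textbf{Algorithms with communication: }
Matching algorithms reach constant discrepancy~\cite{SS12}, and in fact discrepancy $3$~\cite{BEFHKKS25}, within the spectral time bound. Gehrke et al.~\cite{GPR99} balance a ring by passing single loads in one direction. Both approaches compare the loads of adjacent vertices.

\noindent\textbf{Nonlinear transport: }
It is classical that a nonlinear flux damps the oscillations of a solution of a scalar conservation law. Our proof borrows four ideas from that theory: the entropy inequality for monotone schemes~\cite{CM80}, velocity averaging~\cite{LPT94}, its combination with De Giorgi's iteration~\cite{Sil19}, and the comparison of a particle system with coupled systems of constant density~\cite{Rez91}. Those works concern Euclidean space or lattices. Acceleration by irreversibility in zero-range processes is studied in~\cite{KJZ17}.

\subsection{This work}
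\noindent\textbf{Motivation: }
Each acceleration of diffusion listed above gives up statelessness, so one may suspect that the mixing time is the price of being natural. However, the definition of a natural algorithm does not require the flow to be nearly proportional to the load. We ask whether this freedom can replace memory.

\noindent\textbf{Results: }
It can. For every irreducible doubly stochastic round matrix, a natural algorithm is as fast, up to polylogarithmic factors, as the best centralized algorithm which routes according to that matrix. To our knowledge these are the first natural algorithms shown to beat the mixing time by a polynomial factor. We have not optimized the powers of the logarithms.

Both of our algorithms choose among $r$ ways of moving and the option of staying. Put $q=r+1$. The vertices share an integer parameter $\Lambda$, which is an upper bound on the logarithm of the size of the instance. A vertex with $x$ loads gives them the \emph{heights} $0,\dots,x-1$. For an even integer $B$ specified below, the heights $mB,\dots,mB+B-1$ form \emph{layer} $m$, whose \emph{label} is
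\begin{equation}\label{eq:label}
\omega(m)=\Bigl\lfloor \frac{m}{\Lambda q^{j}}\Bigr\rfloor \bmod q,\qquad\text{where } j=m\bmod\Lambda .
\end{equation}
Thus $m\bmod\Lambda$ is an address which selects one base-$q$ digit of $\lfloor m/\Lambda\rfloor$.

\subsubsection{Result on tori}
Let $\sigma_1,\dots,\sigma_r$ be commuting permutations of $V$, and let $\sigma_0$ be the identity. On the torus $\mathbb Z_n^r$ we let $\sigma_i$ add $1$ to the $i$-th coordinate.

\noindent\textbf{Definition of Algorithm 1: }
Let $B=4q$. In every step, the load of height $mB+s$ ($0\le s<B$) at $v$ moves to $\sigma_i(v)$, where its \emph{direction} $i$ is
\[
s\ \text{ if } s<q,\qquad 2q-1-s\ \text{ if } q\le s<2q,\qquad \omega(m)\ \text{ if } s\ge 2q .
\]

\begin{theorem}[Result on tori]\label{thm:torus}
For every $r\ge1$ there is a constant $C_r$ with the following property. Let $G=\mathbb Z_n^r$ with $n\ge3$, and let $2^\Lambda\ge\max\{K,N,64\}$. Then, from any initial configuration of $K$ loads, Algorithm 1 satisfies
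\[
\Disc(X(T))\le 8(r+1)\qquad\text{for all } T\ge C_r\,n\,\Lambda^{7r+12}.
\]
\end{theorem}
If all loads start at one vertex, any algorithm leaves some vertex empty for $\Omega(n)$ steps. So the time is optimal up to the power of $\Lambda$ when $K>8(r+1)N$. Table~\ref{table:1} gives a comparison.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\hline
Algorithm & Steps & Discrepancy & Extra resource & Ref.\\\hline
Deterministic rounding & $\tO(n^2)$ & $\Order(1)$ & none & \cite{BKKMU15}\\
Randomized rounding & $\tO(n^2)$ & $\Order(\sqrt{\log N})$ & none & \cite{Shi18}\\
Matchings & $\tO(n^2)$ & $3$ & communication & \cite{BEFHKKS25}\\
Second-order diffusion & $\tO(n)$ & (divisible loads) & memory, negative loads & \cite{MGS98}\\\hline
Algorithm 1 & $\tO(n)$ & $\Order(1)$ & fixed orientation & Theorem~\ref{thm:torus}\\\hline
\end{tabular}
\caption{Tori of side $n$ and fixed dimension, with $K$ polynomial in $N$ and $\Lambda=\Theta(\log N)$.}
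\label{table:1}
\end{table}

\subsubsection{Generalized algorithm and the result for arbitrary round matrices}
\noindent\textbf{Notations: }
Let $P_1,\dots,P_r$ be pairwise commuting doubly stochastic matrices on $V$. The basic case is $r=1$, where commutativity is no restriction. Put
\[
P_0=I,\qquad \bar P=\frac1q\sum_{i=0}^rP_i,\qquad Q_i=\frac{P_i+\bar P}2\quad(0\le i\le r).
\]
We assume that $\bar P$ is irreducible. Let $p$ be the smallest positive off-diagonal entry of $P_1,\dots,P_r$. Let $\delta_v$ be the unit vector at $v$, and let $\pi=(1/N,\dots,1/N)$.

\begin{definition}[Transport time]
$\displaystyle
\tau=\max_{v\in V}\ \min\Bigl\{\sum_{i=1}^r\|y_i\|_1 : y_i\in\mathbb R^V,\ \sum_{i=1}^r y_i(I-P_i)=\delta_v-\pi\Bigr\}.$
\end{definition}
For one matrix, $\tau$ is a variant of the stopping-rule mixing measures of Lov\'asz and Winkler~\cite{LW98}. It is at most a constant times the mixing time, and can be much smaller. For a lazy walk around a directed $n$-cycle, the two quantities have orders $n$ and $n^2$. From now on we assume
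\begin{equation}\label{eq:Lambda}
2^\Lambda\ge\max\{K,N,q,\tau,64\}.
\end{equation}

\noindent\textbf{Definition of Algorithm 2: }
Let $B=2\lceil c\sqrt{q^3\Lambda/p}\,\rceil$ for a sufficiently large absolute constant $c$. In every step, each vertex $v$ does the following for each label $i$. Let $\rho_1$ be the number of its loads in layers with label $i$. Let $v_1,\dots,v_d$ be the support of row $v$ of $Q_i$, in any fixed order, with entries $a_1,\dots,a_d$. For $l=1,\dots,d$, it draws a fresh uniform $U_l\in[0,1)$, sends
\[
f_l=\lfloor \alpha_l\rho_l+U_l\rfloor,\qquad \alpha_l=\frac{a_l}{a_l+\dots+a_d},
\]
loads to $v_l$, and puts $\rho_{l+1}=\rho_l-f_l$.

Since $0\le f_l\le\rho_l$ and $f_d=\rho_d$, this is a natural algorithm. For $r=1$ it routes, on average, a quarter of the loads with label $0$ and three quarters of those with label $1$ according to $P_1$, and keeps the rest.

\begin{theorem}[Balancing in the transport time]\label{thm:main}
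Let $P_1,\dots,P_r$ be as above, and assume \eqref{eq:Lambda}. There is $T_0=\Order(q^5\Lambda^7\tau)$ such that the following hold for any initial configuration of $K$ loads and each $T\ge T_0$.
\begin{enumerate}
\item Algorithm 2 satisfies $\Disc(X(T))=\Order(q^{7.5}\Lambda^{6.5}/\sqrt p)$ with probability at least $1-2^{-\Lambda}$.
\item If each $P_i$ is the matrix of a permutation $\sigma_i$, Algorithm 1 satisfies $\Disc(X(T))=\Order(q^7\Lambda^6)$.
\end{enumerate}
\end{theorem}

We next state in what sense the time is optimal. An algorithm \emph{routes according to} $P_1,\dots,P_r$ if, given the history,
\[
\E[X(t+1)\mid\text{history}]=X(t)-\sum_{i=1}^r y_i(t)(I-P_i)\quad\text{for some } y_i(t)\ge0\text{ with }\sum_{i}y_i(t)\le X(t).
\]
The vectors $y_i(t)$ may depend on everything that has happened in the network. Our two algorithms are of this form. An algorithm \emph{roughly balances} at time $T$ if $\Pro[\Disc(X(T))\le K/(8N)]\ge15/16$ for every initial configuration of $K\ge1$ loads.

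\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that an algorithm roughly balances at time $T$.
\begin{enumerate}
\item If it routes according to $P_1,\dots,P_r$, then $T\ge3\tau/4$.
\item (By \cite{Ger11}.) If $G$ is the $n$-cycle and $\E[X(t+1)\mid X(t)]=X(t)P$ for a fixed doubly stochastic $P$ on $G$, then $T=\Omega(n^2)$.
\end{enumerate}
\end{theorem}
The second part covers the algorithms of \cite{Shi18}, so on the ring a nonlinear expected flow is necessary. Our gain also needs nonsymmetric matrices: for a single symmetric lazy matrix, the bounds of \cite{Shi18} are better than ours by polylogarithmic factors. Suitable matrices exist on many undirected graphs. In the next two results each vertex is given its rows of the matrices in advance.

\begin{corollary}[Result on abelian Cayley graphs]\label{cor:cayley}
Let $G$ be a connected abelian Cayley graph of degree $d$ and diameter $D$, and let $2^\Lambda\ge\max\{K,N,64\}$. Algorithm 1, with the $d$ generators as directions, reaches discrepancy $\Order(d^7\Lambda^6)$ in $\Order(d^5\Lambda^7D)$ steps.
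\end{corollary}

A \emph{block} of $G$ is a maximal $2$-connected subgraph or a bridge. Let $\bl(G)$ be the largest number of blocks whose edges are used by one simple path. Thus $\bl(G)=1$ if $G$ is $2$-connected.

\begin{theorem}[Result on arbitrary graphs]\label{thm:graph}
Let $G$ be connected and $2^\Lambda\ge\max\{K,16N^2\}$. There is a round matrix on $G$ for which Algorithm 2 reaches discrepancy $\Order(\sqrt N\Lambda^{6.5})$ in $\Order(N\,\bl(G)\Lambda^7)$ steps with probability at least $1-2^{-\Lambda}$.
\end{theorem}

\subsubsection{Idea of the proof and technical contribution}
On a ring, a linear rule with a drift mainly rotates the load profile. If the speed depends on the height, the top of a heap slides off its base and falls. The vertices do not know the average load, so the speed has to vary in every range of heights and at every scale. The labels \eqref{eq:label} arrange this.

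To analyze general matrices, consider the set of vertices whose load lies above a window of layers. Suppose that few vertices have their load inside the window, and that few loads fall through it. Then the set is transported by each of $q$ sub-windows, which have different velocities. We show that it must therefore be almost empty or almost everything (Lemma~\ref{lem:key}). This is an $\ell_1$ form of velocity averaging. Fourier analysis is replaced by a polynomial identity in the commuting matrices (Lemma~\ref{lem:poly}).

Rounding errors could push loads upward at every step. We avoid accumulating them by comparing $X$ with coupled copies of the algorithm, each started from a flat configuration in the middle of a layer. Inside one layer the rule is linear. Hence the argument of \cite{Shi18}, a martingale whose increments are bounded by a telescoping sum of Dirichlet forms, keeps each copy in its layer.

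\section{Transport time and Markov chains}
Let $\Pi$ be the matrix with all entries $1/N$. Since $\|\delta_v-\pi\|_1\ge1$, we have $\tau\ge1/2$. The identity $f-f\Pi=\sum_vf_v(\delta_v-\pi)$ gives the following.

\begin{observation}\label{obs:tau}
For every $f\in\mathbb R^V$ there are $y_1,\dots,y_r$ with $f-f\Pi=\sum_iy_i(I-P_i)$ and $\sum_i\|y_i\|_1\le\tau\|f\|_1$.
\end{observation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Start from $K\delta_v$ and let $f=\E[X(T)]/K-\pi$. Then $f\Pi=0$ and $\|f\|_1\le 1/8+2/16=1/4$. In the first case,
\[
\delta_v-\pi=f+\sum_i\Bigl(\frac1K\sum_{t<T}\E[y_i(t)]\Bigr)(I-P_i).
\]
By Observation~\ref{obs:tau} and the maximum over $v$, we get $\tau\le\tau/4+T$. In the second case $f=\delta_vP^T-\pi$, so every row of $P^T$ is within total variation distance $1/8$ of $\pi$. The theorem of \cite{Ger11} states that on the $n$-cycle this requires $T\ge c'n^2$, for an absolute constant $c'>0$.
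\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cayley}]
The translations by the generators commute. Telescoping along a shortest path writes $\delta_v-\delta_w$ as $\sum_iy_i(I-P_i)$ with $\sum_i\|y_i\|_1\le D$. Averaging over $w$ gives $\tau\le D$. As $D,q\le N$, Theorem~\ref{thm:main} applies.
\end{proof}
The same argument gives $\tau\le r(n-1)\le N$ for the $r$ positive directions of $\mathbb Z_n^r$.

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Key properties of the algorithms}
We treat both algorithms together. Fixing all the numbers $U_l$ of the step from $t$ to $t+1$ defines a map $\Phi_t$ on all configurations, with $X(t+1)=\Phi_t(X(t))$. Inequalities, minima ($\wedge$), maxima ($\vee$) and scalar functions are applied to vectors coordinatewise.

\begin{observation}[Monotonicity]\label{obs:mono}
$\Phi_t$ preserves the total load, and $Y\le Y'$ implies $\Phi_t(Y)\le\Phi_t(Y')$.
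\end{observation}
\begin{proof}
For Algorithm 1 this is clear. In Algorithm 2, adding one to $\rho_l$ adds one to exactly one of $f_l$ and $\rho_{l+1}$ and leaves the other unchanged. So an additional load decreases no flow.
\end{proof}

\begin{observation}[Expectation of the update]\label{obs:mean}
There are nondecreasing functions $g_0,\dots,g_r\ge0$ with $\sum_kg_k(x)=x$ such that $\E[\Phi_t(Y)]=\sum_kg_k(Y)P_k$ for every fixed $Y$, and
\[
g_k((m+1)B)-g_k(mB)=\frac B2\Bigl(\frac1q+\one\{\omega(m)=k\}\Bigr).
\]
\end{observation}
\begin{proof}
For Algorithm 1, let $g_k(x)$ count the heights below $x$ with direction $k$. For Algorithm 2, induction on $l$ gives $\E[\rho_l]=(a_l+\dots+a_d)\rho_1$ and $\E[f_l]=a_l\rho_1$. So we take $g_k(x)=\nu_k(x)/2+x/(2q)$, where $\nu_k(x)$ counts the heights below $x$ with label $k$.
\end{proof}

\begin{observation}[Variation of the velocity]\label{obs:window}
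Let $\ell=\Lambda q^{j+1}$ with $0\le j<\Lambda$, and let $m\ge0$ be a multiple of $\ell$. Put $m_i=m+i\ell/q$ and $W=\ell B/q$. There are $\beta_0,\dots,\beta_r\ge0$ with sum $1-1/(2\Lambda)$ such that
\[
g_k(m_{i+1}B)-g_k(m_iB)=W\Bigl(\beta_k+\frac{\one\{k=i\}}{2\Lambda}\Bigr)\qquad(0\le i,k\le r).
\]
\end{observation}
\begin{proof}
Translation by $i\ell/q$ maps $[m_0,m_1)$ onto $[m_i,m_{i+1})$. It preserves the address $m'\bmod\Lambda$ of a layer $m'$, and changes only digit $j$ of $\lfloor m'/\Lambda\rfloor$, from $0$ to $i$. Hence the layers with address other than $j$ contribute the same for every $i$. The $q^j$ layers with address $j$ have label $i$, and $Bq^j/2=W/(2\Lambda)$. Summing over $k$ determines $\sum_k\beta_k$.
\end{proof}

\noindent\textbf{Barriers: }
For $1\le m\le K$, let $Z^m(0)$ be the constant configuration $mB+B/2$, and let $Z^m(t+1)=\Phi_t(Z^m(t))$ with the same maps as for $X$. Let $Z^0\equiv0$. By monotonicity, $Z^m(t)$ is nondecreasing in $m$. Define
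\[
A_m(t)=\{v:X_v(t)>Z^m_v(t)\},\quad H^+_m(t)=\|(X(t)-Z^m(t))_+\|_1,\quad H^-_m(t)=\|(Z^m(t)-X(t))_+\|_1.
\]
With $Y^m=X\wedge Z^m$, define also
\[
\mu^m(t+1)=Y^m(t+1)-\Phi_t(Y^m(t)),\qquad \xi^m(t+1)=\Phi_t(Y^m(t))-\sum_kg_k(Y^m(t))P_k ,
\]
and put $\xi^m(t)=0$ for $t\le0$. Here $\mu^m$ counts the loads that fall below the barrier, and $\xi^m$ is a rounding error. By Observation~\ref{obs:mono},
\begin{equation}\label{eq:fall}
\mu^m(t+1)\ge0,\qquad \|\mu^m(t+1)\|_1=H_m^\pm(t)-H_m^\pm(t+1)\quad\text{for both signs.}
\end{equation}
In particular, $H_m^+$ and $H_m^-$ are nonincreasing in time.

\noindent\textbf{Operators in space and time: }
For $f:\mathbb Z\to\mathbb R^V$ and $0\le i\le r$, let
\[
(S_if)(t)=f(t-1)P_i,\qquad D_i=I-S_i,\qquad C_{i,\theta}=\frac1\theta\sum_{s=0}^{\theta-1}S_i^s,\qquad M_\theta=\prod_{i=0}^rC_{i,\theta}.
\]
The $S_i$ commute. For a polynomial $\Psi$ in them, let $|\Psi|$ be the sum of the absolute values of its coefficients. Since the $P_i$ are doubly stochastic, $|\Psi|$ bounds the norm of $\Psi$ both on $\ell_1(\mathbb Z\times V)$ and on $\ell_\infty(\mathbb Z\times V)$. From $D_iC_{i,\theta}=(I-S_i^\theta)/\theta$ we have
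\begin{equation}\label{eq:DM}
|D_iM_\theta|\le2/\theta .
\end{equation}
In this notation, the definitions of $\mu^m$ and $\xi^m$ give
\begin{equation}\label{eq:balance}
\sum_{k=0}^rD_k\,g_k(Y^m)=\mu^m+\xi^m\qquad\text{at all times }t\ge1.
\end{equation}

\subsection{Framework of the proof}
Let $\Theta$ be the power of two in $[32\tau,64\tau)$, so that $\log_2\Theta\le2\Lambda$. Put
\[
\kappa=128q\Lambda^2,\quad R=768q\Lambda\kappa,\quad L_0=1152q^4\Lambda^3R,\quad T_1=13056q^3\Lambda^2R\Theta,\quad T_0=4\Lambda(\Lambda+1)T_1.
\]
Then $L_0=\Order(q^6\Lambda^6)$ and $T_0=\Order(q^5\Lambda^7\tau)$. Call an execution \emph{good} if, for all $0\le m\le K$, $0\le t\le T_0$ and $\theta\in\{1,2,4,\dots,\Theta/2\}$,
\begin{equation}\label{eq:good}
mB\le Z^m(t)\le(m+1)B\qquad\text{and}\qquad \|\theta(M_\theta\xi^m)(t)\|_\infty\le B/2 .
\end{equation}
Every execution of Algorithm 1 is good, since it fixes constant configurations and has $\xi^m=0$. Section~\ref{sec:noise} proves the following.

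\begin{lemma}[Rounding errors]\label{lem:good}
An execution of Algorithm 2 is good with probability at least $1-2^{-\Lambda}$.
\end{lemma}

The rest of this section concerns a fixed good execution and uses no probability. The key lemma is the next one.

\begin{lemma}[Loads above a window]\label{lem:key}
Let $\ell=\Lambda q^{j+1}\ge48q^3\Lambda^2$ with $0\le j<\Lambda$. Let $m\ge0$ be a multiple of $\ell$ with $m+2\ell\le K$. Let $0\le t_0<t_1\le T_0$ and $H=\min\{H_m^+(t_0),H^-_{m+2\ell}(t_0)\}$. Then, with sums over $t_0<t\le t_1$,
\[
\sum_t\min\{|A_{m+\ell}(t)|,\,N-|A_{m+\ell}(t)|\}\ \le\ \kappa\sum_t|A_m(t)\setminus A_{m+\ell}(t)|+\frac{34q^2\Lambda\Theta H}{\ell B}.
\]
\end{lemma}

We first deduce that the range of the loads shrinks.

\begin{lemma}[Contraction of the range]\label{lem:stage}
Let $0\le a<b\le K$ with $L=b-a\ge L_0$. If $Z^a\le X\le Z^b$ at a time $t_*\le T_0-(\Lambda+1)T_1$, then $Z^{a'}\le X\le Z^{b'}$ at time $t_*+(\Lambda+1)T_1$ for some $a\le a'\le b'\le b$ with $b'-a'\le5L/6$.
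\end{lemma}
\begin{proof}
By monotonicity, $Z^a\le X\le Z^b$ at all later times. Let $\ell=\Lambda q^{j+1}$ be the largest number of this form with $\ell\le L/(24R\Lambda)$. Then
\[
L/\ell\le24qR\Lambda,\qquad \ell\ge48q^3\Lambda^2,\qquad 2\ell+2R\ell(\Lambda+1)\le L/6 ,
\]
and $j<\Lambda$ because $q^{j+1}\le L\le2^\Lambda$.

\noindent\textbf{Case 1. $K/N\le(a+b+1)B/2$: }
All loads are at least $aB$. If $m\ge a+2L/3$, the loads in $A_m$ exceed $aB$ by at least $2LB/3$. Hence $|A_m|\le\frac34(1+1/L)N\le\frac45N$, and so
\begin{equation}\label{eq:minor}
\min\{|A_m|,N-|A_m|\}\ge|A_m|/4 .
\end{equation}
Let $m\ge a+2L/3$ be a multiple of $\ell$ with $m+(2R+1)\ell\le b$, and let $t_*\le t_0\le T_0-T_1$. We claim that
\begin{equation}\label{eq:half}
H^+_{m+2R\ell}(t_0+T_1)\le H/2,\qquad\text{where }H=H_m^+(t_0).
\end{equation}
For $t\ge t_0$, each vertex of $A_{m+R\ell}(t)$ contributes at least $(R\ell-1)B$ to $H_m^+(t)\le H$. Thus $|A_{m+R\ell}(t)|\le2H/(R\ell B)$. Apply Lemma~\ref{lem:key} to the $R$ windows starting at $m+R\ell,\dots,m+(2R-1)\ell$, with $t_1=t_0+T_1$, and add the results. The sets on the right-hand sides are disjoint subsets of $A_{m+R\ell}(t)$. Together with \eqref{eq:minor}, this gives
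\[
\frac R4\sum_t|A_{m+2R\ell}(t)|\le\kappa T_1\frac{2H}{R\ell B}+R\,\frac{34q^2\Lambda\Theta H}{\ell B}.
\]
Since $X\le Z^b$, we have $H^+_{m+2R\ell}(t_1)\le H^+_{m+2R\ell}(t)\le LB|A_{m+2R\ell}(t)|$ for each $t$ in the sum. Therefore
\[
H^+_{m+2R\ell}(t_1)\le\frac L\ell\Bigl(\frac{8\kappa}{R^2}+\frac{136q^2\Lambda\Theta}{T_1}\Bigr)H\le\Bigl(\frac14+\frac14\Bigr)H,
\]
which is \eqref{eq:half}.

Start with the least multiple $m$ of $\ell$ that is at least $a+2L/3$, and apply \eqref{eq:half} $\Lambda+1$ times. All indices used are at most $a+5L/6$. Initially $H_m^+\le K\le2^\Lambda$. So the final index $b'$ has $H_{b'}^+<1$, which by integrality means $X\le Z^{b'}$. Take $a'=a$.

\noindent\textbf{Case 2. $K/N>(a+b+1)B/2$: }
Write $\bar A_m=V\setminus A_m$. All loads are at most $(b+1)B$. For $m\le a+L/3$, the loads in $\bar A_m$ are below this value by at least $2LB/3$. So \eqref{eq:minor} holds with $|\bar A_m|/4$ on the right. For a multiple $m\le a+L/3$ of $\ell$, put $H=H_m^-(t_0)$, and use the windows starting at $m-2R\ell,\dots,m-(R+1)\ell$. Their difference sets are disjoint subsets of $\bar A_{m-R\ell}(t)$, which has size at most $2H/(R\ell B)$. Also $H^-_{m-2R\ell}\le LB|\bar A_{m-2R\ell}|$. The same computation gives $H^-_{m-2R\ell}(t_0+T_1)\le H/2$.

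Start with the greatest multiple $m\le a+L/3$ of $\ell$, for which $H_m^-\le N(m+1)B\le K$. After $\Lambda+1$ applications we have $X\ge Z^{a'}$ with $a'\ge a+L/6$. Take $b'=b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithms are stateless and preserve $K$, so we may restart at time $T-T_0$ and assume $T=T_0$. Initially $Z^0\le X\le Z^K$. Since $(6/5)^4>2$, in a good execution at most $4\Lambda$ applications of Lemma~\ref{lem:stage} give $Z^a\le X\le Z^b$ with $b-a<L_0$. This persists until time $T_0$, so $\Disc(X(T_0))\le L_0B$ by \eqref{eq:good}. Lemma~\ref{lem:good} and the two values of $B$ give the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
We first show how a function is recovered from its average and its differences.

\begin{lemma}[Inverting the differences]\label{lem:poly}
There are polynomials $\Psi_0,\dots,\Psi_r$ in $S_0,\dots,S_r$, of degree less than $q\Theta$, such that
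\[
I-M_\Theta=\sum_i\Psi_iD_i,\qquad|\Psi_i|\le\Theta/2,\qquad|\Psi_iD_k|\le2\Lambda\quad(0\le i,k\le r).
\]
In a good execution, $\|(\Psi_i\xi^m)(t)\|_\infty\le\Lambda B/2$ for all $m\le K$ and $t\le T_0$.
\end{lemma}
\begin{proof}
We have $C_{i,2\theta}=C_{i,\theta}(I+S_i^\theta)/2$, and hence $C_{i,\theta}-C_{i,2\theta}=\frac\theta2C_{i,\theta}^2D_i$. Changing the factors of $M_\theta$ one at a time gives
\[
M_\theta-M_{2\theta}=\sum_i\frac\theta2\,\Gamma_{i,\theta}M_\theta D_i,\qquad \Gamma_{i,\theta}=C_{i,\theta}\prod_{k<i}\frac{I+S_k^\theta}2 .
\]
Here $|\Gamma_{i,\theta}|=|M_\theta|=1$, and $\Gamma_{i,\theta}M_\theta$ has degree less than $2q\theta$. Since $M_1=I$, the identity holds with $\Psi_i=\sum_\theta\frac\theta2\Gamma_{i,\theta}M_\theta$, summed over $\theta=1,2,4,\dots,\Theta/2$. This sum has at most $2\Lambda$ terms. The bounds now follow from \eqref{eq:DM} and \eqref{eq:good}.
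\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $m_i$, $W$ and $\beta_k$ from Observation~\ref{obs:window}. Let $\chi(t)$ be the indicator vector of $A_{m+\ell}(t)$, and put
\[
\phi(t)=\min\{|A_{m+\ell}(t)|,N-|A_{m+\ell}(t)|\},\quad \Sigma=\sum_{t_0<t\le t_1}\phi(t),\quad J=\sum_{t_0<t\le t_1}|A_m(t)\setminus A_{m+\ell}(t)|.
\]

\noindent\textbf{Step 1. Equations for $\chi$: }
Consider $h_{ik}=g_k(Y^{m_{i+1}})-g_k(Y^{m_i})\ge0$. It vanishes outside $A_m$. On $A_m\setminus A_{m+\ell}$ we have $\sum_kh_{ik}\le Z^{m_{i+1}}-Z^{m_i}\le W+B\le2W$. On $A_{m+\ell}$ it equals $g_k(Z^{m_{i+1}})-g_k(Z^{m_i})$, which by \eqref{eq:good} is within $B$ of $g_k(m_{i+1}B)-g_k(m_iB)$. Therefore
\[
h_{ik}=W\Bigl(\beta_k+\frac{\one\{k=i\}}{2\Lambda}\Bigr)\chi+e_{ik}+e'_{ik},\qquad \sum_k\sum_{t_0<t\le t_1}\|e_{ik}(t)\|_1\le2WJ,\quad \|e'_{ik}(t)\|_\infty\le B.
\]
Subtracting \eqref{eq:balance} for $m_i$ from \eqref{eq:balance} for $m_{i+1}$ gives
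\[
W\Bigl(\sum_k\beta_kD_k+\frac{D_i}{2\Lambda}\Bigr)\chi=F_i,\quad\text{where}\quad
F_i=\mu^{m_{i+1}}-\mu^{m_i}+\xi^{m_{i+1}}-\xi^{m_i}-\sum_kD_k(e_{ik}+e'_{ik}).
\]
Because $\sum_k\beta_k=1-1/(2\Lambda)$, we have $\sum_k\beta_kF_k=W\sum_k\beta_kD_k\chi$. So the system has the solution
\begin{equation}\label{eq:solve}
D_i\chi=\frac{2\Lambda}W\Bigl(F_i-\sum_k\beta_kF_k\Bigr).
\end{equation}

\noindent\textbf{Step 2. $\chi$ is close to $M_\Theta\chi$: }
Call $t$ \emph{late} if $t_0+q\Theta<t\le t_1$. At a late time, a polynomial of degree at most $q\Theta$ reads only times in $(t_0,t_1]$. By Lemma~\ref{lem:poly} and \eqref{eq:solve}, $\chi-M_\Theta\chi$ is at late times a linear combination of terms $\Psi_iF_{i'}$, whose coefficients have absolute sum at most $4q\Lambda/W$. Write it as $f+f'$, where $f$ collects the terms with $\mu$ and $e$, and $f'$ those with $\xi$ and $e'$. Then
\[
\|f'(t)\|_\infty\le\frac{4q\Lambda}W(\Lambda B+2q\Lambda B)\le\frac{12q^3\Lambda^2}{\ell}\le\frac14 .
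\]
By \eqref{eq:fall}, $\sum_{t_0<t\le t_1}\|\mu^{m_i}(t)\|_1\le\min\{H^+_{m_i}(t_0),H^-_{m_i}(t_0)\}\le H$ for $0\le i\le q$. Hence
\[
\sum_{t\text{ late}}\|f(t)\|_1\le\frac{4q\Lambda}W\bigl(\Theta H+4\Lambda WJ\bigr).
\]

\noindent\textbf{Step 3. $M_\Theta\chi$ is close to a constant: }
At each time $t\in(t_0,t_1]$, apply Observation~\ref{obs:tau} to whichever of $\chi(t)$ and $\chi(t)-\one$ has the smaller norm. This gives $\chi(t)-\chi(t)\Pi=\sum_iy_i(t)(I-P_i)$ with $\sum_i\|y_i(t)\|_1\le\tau\phi(t)$. Now $y_i(t)(I-P_i)=((D_i-D_0)y_i)(t+1)$. So by \eqref{eq:DM}, the function $f''=M_\Theta(\chi-\chi\Pi)$ satisfies
\[
\sum_{t\text{ late}}\|f''(t)\|_1\le\frac{4\tau}\Theta\Sigma\le\frac\Sigma8 .
\]

\noindent\textbf{Step 4. Conclusion: }
At a late time, $\chi=M_\Theta(\chi\Pi)+f'+(f+f'')$. The first term has the same value at all vertices, and $|f'|\le1/4$. If this value is at most $1/2$, then $|f+f''|\ge1/4$ wherever $\chi=1$. Otherwise the same holds wherever $\chi=0$. In both cases $\|(f+f'')(t)\|_1\ge\phi(t)/4$.

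At most $q\Theta$ times in $(t_0,t_1]$ are not late. For these we use $\phi(t)\le H/W$, which holds because $X-Z^m\ge(\ell-1)B\ge W$ on $A_{m+\ell}$ and $Z^{m+2\ell}-X\ge W$ outside it. Altogether,
\[
\frac14\Bigl(\Sigma-\frac{q\Theta H}W\Bigr)\le\frac\Sigma8+\frac{4q\Lambda\Theta H}W+16q\Lambda^2J .
\]
Thus $\Sigma\le128q\Lambda^2J+34q\Lambda\Theta H/W$, and $W=\ell B/q$ gives the lemma.
\end{proof}

\section{Upper bound of the rounding errors}\label{sec:noise}
This section proves Lemma~\ref{lem:good}. For a column vector $\psi$, we use the Dirichlet form
\[
\mathcal E(\psi)=\frac12\sum_{v,w}\bar P_{v,w}(\psi_v-\psi_w)^2=\psi^\top(I-\bar P)\psi .
\]
The equality needs only that $\bar P$ is doubly stochastic.

\begin{lemma}[Concentration]\label{lem:conc}
For each $t$, let $Y(t)$ be a configuration determined by the random numbers drawn before time $t$, and let $\xi(t+1)=\Phi_t(Y(t))-\sum_kg_k(Y(t))P_k$. If $\psi_1,\dots,\psi_T$ are fixed vectors with $\sum_t\mathcal E(\psi_t)\le2q$, then
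\[
\Pro\Bigl[\Bigl|\sum_{t=1}^T\xi(t)\psi_t\Bigr|\ge\frac B2\Bigr]\le2e^{-c^2\Lambda/32}.
\]
\end{lemma}
\begin{proof}
Fix a step with its vector $\psi$, a vertex $v$ and a label $i$, and use the notation of Algorithm 2. Put $b_l=a_l+\dots+a_d$ and $\bar\psi_l=\sum_{l'\ge l}a_{l'}\psi_{v_{l'}}/b_l$. For $l<d$ put $\gamma_l=\psi_{v_l}-\bar\psi_{l+1}$. From $\bar\psi_l=\alpha_l\psi_{v_l}+(1-\alpha_l)\bar\psi_{l+1}$ we get
\begin{align*}
f_l\psi_{v_l}+\rho_{l+1}\bar\psi_{l+1}-\rho_l\bar\psi_l&=(f_l-\alpha_l\rho_l)\gamma_l,\\
a_l\psi_{v_l}^2+b_{l+1}\bar\psi_{l+1}^2-b_l\bar\psi_l^2&=\frac{a_lb_{l+1}}{a_l+b_{l+1}}\gamma_l^2 .
\end{align*}
Summing the first identity shows that $(v,i)$ contributes $\sum_{l<d}(f_l-\alpha_l\rho_l)\gamma_l$ to $\xi\psi$. Given all earlier draws, $f_l-\alpha_l\rho_l$ has mean zero and absolute value at most one. The numbers $\gamma_l$ are deterministic.

Every positive entry of $Q_i$ is at least $p/(2q)$, so the coefficient of $\gamma_l^2$ in the second identity is at least $p/(4q)$. Summing that identity gives
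\[
\frac p{4q}\sum_{l<d}\gamma_l^2\le\sum_la_l(\psi_{v_l}-\bar\psi_1)^2\le\sum_w(Q_i)_{v,w}(\psi_w-\psi_v)^2 .
\]
Since $\sum_iQ_i=q\bar P$, the sum of $\gamma_l^2$ over all steps, vertices and labels is at most $(8q^2/p)\sum_t\mathcal E(\psi_t)\le16q^3/p$. The Azuma--Hoeffding inequality (Appendix~\ref{sec:azuma}) bounds the probability by $2\exp(-B^2p/(128q^3))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We reduce each condition in \eqref{eq:good} to Lemma~\ref{lem:conc}.

For the first condition, fix $m\ge1$ and put $Q=Q_{\omega(m)}$. Let $\xi$ be the rounding error of $Y=Z^m$, and let $\zeta(t)=\sum_{s=1}^t\xi(s)Q^{t-s}$. On configurations with values in $[mB,(m+1)B]$, the expected update is affine with linear part $Q$, and it fixes constants. So if $\|\zeta(t)\|_\infty\le B/2$ for all $t\le T_0$, induction gives $Z^m(t)=Z^m(0)+\zeta(t)$, and the condition holds.

The vectors $\psi$ which give $\zeta_w(t)$ are $Q^s\delta_w^\top$. For any $\psi$, using $Q_{v,v}\ge1/(2q)$ and $Q\ge\bar P/2$,
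\[
\|\psi\|_2^2-\|Q\psi\|_2^2=\frac12\sum_{v,u,u'}Q_{v,u}Q_{v,u'}(\psi_u-\psi_{u'})^2\ge\sum_{v,u}Q_{v,v}Q_{v,u}(\psi_u-\psi_v)^2\ge\frac{\mathcal E(\psi)}{2q}.
\]
Telescoping gives $\sum_s\mathcal E(Q^s\delta_w^\top)\le2q$, as required.

For the second condition, take $Y=Y^m$. Let $M_\theta^{[s]}$ be the part of $M_\theta$ of degree $s$, with each $S_i$ replaced by $P_i$. Then $\theta(M_\theta\xi^m)_w(t)=\sum_s\xi^m(t-s)\psi_s$ with $\psi_s=\theta M_\theta^{[s]}\delta_w^\top$. Because of the factor $C_{0,\theta}$, the coefficients of degree $s$ in $M_\theta$ sum to at most $1/\theta$. So $0\le\psi_s\le1$. By \eqref{eq:DM}, $\sum_s\|(I-P_i)\psi_s\|_1\le\theta|(D_i-D_0)M_\theta|\le4$ for each $i$. Hence
\[
\sum_s\mathcal E(\psi_s)\le\sum_s\|(I-\bar P)\psi_s\|_1\le4\le2q .
\]

By \eqref{eq:Lambda} there are $2^{\Order(\Lambda)}$ choices of $(m,t,w,\theta)$, and this number does not depend on $c$. A union bound finishes the proof when $c$ is large enough.
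\end{proof}

\section{Constant discrepancy on tori}
We now consider Algorithm 1 on $\mathbb Z_n^r$, and constants may depend on $r$. The update is monotone and fixes constants. So the maximum never increases, the minimum never decreases, and $\|(X-k)_+\|_1$ never increases for any integer $k\ge0$.

Let $k$ be a multiple of $B$, so that the heights $k,\dots,k+r$ have directions $0,\dots,r$. An \emph{$i$-slice} is a set of vertices obtained by fixing the coordinates $i+1,\dots,r$. If all loads lie in $[k,k+i+1]$, the heights below $k$ deliver exactly $k$ loads to every vertex, and so each $i$-slice evolves on its own.

\begin{lemma}[Emptying the top height]\label{lem:slice}
For $0\le i\le r$ and $0<\eta\le1$ there is $t_i(\eta)=\Order(n(\Lambda/\eta)^i)$ with the following property. Suppose that all loads lie in $[k,k+i+1]$, and that at time $t_i(\eta)$ at least an $\eta$ fraction of some $i$-slice has load $k$. Then, from that time on, no vertex of this slice has load $k+i+1$.
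\end{lemma}
\begin{proof}
For $i=0$ take $t_0(\eta)=0$. For $i\ge1$, let $t_i(\eta)$ consist of $\lceil2(\Lambda+1)/\eta\rceil$ periods of length $t_{i-1}(\eta/2)+n$. Height $k$ does not move, so a vertex with load $k$ at time $t_i(\eta)$ had load $k$ at all earlier times. Call an $(i-1)$-slice of the given slice \emph{light} if at least an $\eta/2$ fraction of its vertices are of this kind. At least an $\eta/2$ fraction of these $n$ slices are light.

Fix a period. Let $h$ and $h'$ be the numbers of vertices with load $k+i+1$ in the given slice at its beginning and at its end. Run a second copy $Y$ from $X\wedge(k+i)$ at the beginning of the period. Then $k\le Y\le X\wedge(k+i)$ throughout, and the sum of $X\wedge(k+i)-Y$ over the slice is at most $h-h'$. By induction, $Y\le k+i-1$ on the light slices at the last $n$ times of the period. So at each of these times, at most $h-h'$ vertices of light slices have $X=k+i+1$.

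A vertex $v$ can have load $k+i+1$ only if $\sigma_i^{-1}(v)$ had that load one step earlier. Trace the final $h'$ vertices back through the last $n$ times. Each visits every $(i-1)$-slice once, so at some time at least $\eta h'/2$ of them lie in light slices. Hence $h'\le h/(1+\eta/2)$. Since $(1+\eta/2)^{2/\eta}\ge2$ and $N\le2^\Lambda$, no such vertex remains after the last period.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
By Theorem~\ref{thm:main}, after $\Order(n\Lambda^7)$ steps the discrepancy is at most an integer $\Delta=\Order(\Lambda^6)$. Let $k$ be the least multiple of $B$ with $k\ge K/N$, and put $\eta=1/(2\Delta+2)$. A load above $k$ exceeds the average by at least one, and no load is below the average by more than $\Delta$. So at least $2\eta N$ vertices have load at most $k$ at every later time.

Divide the time into periods of length $t_r(\eta)$. The quantity $\|(X-k)_+\|_1\le\Delta N$ drops by $\eta N$ or more in at most $\Delta/\eta$ periods. Consider any other period. At its beginning, start copies $Y^-\le Y\le Y^+$ from
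\[
X\wedge(k+q),\qquad (X\vee k)\wedge(k+q),\qquad X\vee k .
\]
At its end, $Y^+\ge X\vee k$, and the total difference is the drop of $\|(X-k)_+\|_1$, which is less than $\eta N$. So at least $\eta N$ vertices have $Y^+=k$, and hence $Y=k$. Lemma~\ref{lem:slice} gives $Y^-\le Y\le k+q-1$.

Let $h$ and $h'$ be the values of $\|(X-k-q)_+\|_1$ at the beginning and the end of the period. At the end, $X\wedge(k+q)-Y^-$ is nonnegative with sum $h-h'$, and it is at least one wherever $X>k+q$. Thus $h'\le\Delta(h-h')$, that is, $h'\le h/(1+1/\Delta)$. Since $h\le K\le2^\Lambda$, we have $X\le k+q$ after $\Delta(\Lambda+1)$ such periods. The total time is $\Order((\Delta^2+\Delta\Lambda)\,t_r(\eta))=\Order(n\Lambda^{7r+12})$.

For the minimum, let $k'$ be the greatest integer with $k'\le K/N$ and $k'\equiv2q\pmod B$. We claim that $X\ge k'-q$ within the same time. This is trivial if $k'<0$. Otherwise the heights $k'-1,\dots,k'-q$ have directions $0,\dots,r$. The vector of vacancies $K-X$ evolves by a rule of the same type, with the order of the heights $0,\dots,K-1$ reversed. The argument above used only that $k$ is at least the average and that the $q$ heights from $k$ upward have directions $0,\dots,r$. So it applies to $K-X$ with $K-k'$ in place of $k$, which proves the claim.

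Finally, $k-k'<8q$ and $k-k'\equiv2q\pmod{4q}$, so $k-k'\le6q$. The discrepancy is therefore at most $8q$.
\end{proof}

\section{Upper bound of the transport time on arbitrary graphs}
Theorem~\ref{thm:graph} follows from Theorem~\ref{thm:main} with $r=1$ and the next lemma.

\begin{lemma}
Every connected graph $G$ supports an irreducible doubly stochastic matrix $P$ with $p\ge1/(4N)$ and $\tau\le8N\,\bl(G)$.
\end{lemma}
\begin{proof}
Fix a root $o$. The \emph{top} of a block is its vertex closest to $o$. Each $v\ne o$ is a non-top vertex of exactly one block, which we call its own block. Let $V_v$ consist of $v$ and the vertices which $v$ separates from $o$.

Consider a block with top $z$, and let $s$ be a neighbor of $z$ in it. By the $st$-numbering theorem~\cite{LEC67}, the block can be ordered from $s$ to $z$ so that every other vertex has an earlier and a later neighbor. Thus every vertex of the block lies on an increasing path from $s$ to $z$. Below, sums over vertices of the block or of a path omit $z$. Let $N'=\sum_v|V_v|$. Choose a multiset of $2N'$ increasing paths from $s$ to $z$ which maximizes the harmonic potential (cf.~\cite{Ros73})
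\[
\sum_v|V_v|\Bigl(1+\frac12+\dots+\frac1{c_v}\Bigr),
\]
where $c_v$ is the number of chosen paths through $v$. Deleting a chosen path $\gamma$ loses $\sum_{v\in\gamma}|V_v|/c_v$. These losses sum to at most $N'$, so one of them is at most $1/2$. Replacing that path cannot increase the potential, so $\sum_{v\in\gamma}|V_v|/(c_v+1)\le1/2$ for every increasing path $\gamma$ from $s$ to $z$. Hence all $c_v\ge1$, and for every such path
\begin{equation}\label{eq:path}
\sum_{v\in\gamma}|V_v|/c_v\le1 .
\end{equation}

Close each chosen path $\gamma$ with the edge from $z$ to $s$, and let $P_\gamma$ be the matrix of the resulting cyclic permutation. Summing over the chosen paths of all blocks, put
\[
P=I+\frac1{4N}\sum_\gamma(P_\gamma-I).
\]
A vertex lies on at most $2N$ paths of its own block, and on at most $2N$ paths in total of the blocks whose top it is. So $P$ is doubly stochastic, with $p\ge1/(4N)$.

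For $v\ne o$ let $y_v=(4N/c_v)\one_{V_v}$. A chosen path is contained in $V_v$ or disjoint from it, unless it is one of the $c_v$ paths through $v$ in its own block. Hence $y_v(I-P)=\delta_v-\E[\delta_{v'}]$, where $v'$ is the successor of $v$ on a uniformly random one of those paths. Starting at $v$ and repeatedly taking such a successor, we reach $o$ along increasing paths in at most $\bl(G)$ blocks. In particular $P$ is irreducible. Let $y$ be the expected sum of $y_u$ over the visited vertices $u\ne o$. Then $y(I-P)=\delta_v-\delta_o$, and $\|y\|_1\le4N\,\bl(G)$ by \eqref{eq:path}. Subtracting the average of these equations over all starting vertices gives $\tau\le8N\,\bl(G)$.
\end{proof}

\appendix
\section{Concentration inequality}\label{sec:azuma}
\begin{theorem}[Azuma--Hoeffding inequality, see \cite{MU17}]
If the increments of a martingale $W_0,\dots,W_s$ satisfy $|W_l-W_{l-1}|\le c_l$ for deterministic numbers $c_l$, then for every $\eta>0$,
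\[
\Pro[|W_s-W_0|\ge\eta]\le2\exp\Bigl(-\frac{\eta^2}{2\sum_lc_l^2}\Bigr).
\]
\end{theorem}
\end{document}
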